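# How Many Queries Does Robustness Cost? Tight Bounds for Sparse Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wu, Lu, Yang and Wang train a network of width $d$ that learns a $k$-sparse Gaussian single-index model of generative exponent $s$ from $\tilde O(k^s)$ samples, using $O(d^2)$ aggregated gradient coordinates. We determine how far such a guarantee extends to slightly misspecified data. Write the corruption level as $\varepsilon=k^{(\gamma-s)/2}$ with $0<\gamma<s$. For every link with a square-integrable likelihood ratio, we construct corruptions that force any statistical query algorithm at this sample size to make $\tilde\Omega((d/k)^t)$ queries. Here $t=\lceil\gamma\rceil$ if only labels are corrupted, and $t=2\lceil\gamma/2\rceil$ if covariates may be corrupted too. Between the breakpoints we give algorithms with the same exponents. Thus a vanishing amount of noise can raise the computational cost by many powers of $d$ while leaving the sample complexity unchanged, and under outliers the odd powers are skipped.

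## 1 Introduction

In a Gaussian single-index model, the label depends on $z\sim\mathcal N(0,I_d)$ only through $\langle\theta,z\rangle$. The sample size that efficient algorithms need is governed by the generative exponent $s$ of the link [DPLB24]. For $k$-sparse signals with $k=o(\sqrt d)$, Chen et al. [CWLYW26] attain $\tilde O(k^s)$ samples by gradient-based training and prove a matching statistical query (SQ) lower bound.

Their algorithm is also cheap. It covers the possible supports by $d$ groups, one per coordinate, and the size of this cover does not grow with $s$. This works because a single support coordinate is already correlated with the label. That correlation is only of order $k^{-s/2}$, and the analysis assumes that the model holds exactly. Their lower bound places no restriction on computation once $n\ge k^s$.

We ask whether a cover of small size still suffices when the data are only close to the model in total variation. It does not, and we find the size that is needed.

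### 1.1 Contributions

**Theorem 1 (Informal).** *Let $\varepsilon=k^{(\gamma-s)/2}$ with $0<\gamma<s$, and set*
$$
t=\lceil\gamma\rceil\ \text{ for label noise},\qquad t=2\lceil\gamma/2\rceil\ \text{ for outliers}.\tag{1}
$$
*At sample size $\tilde O(k^s)$, every SQ algorithm that achieves nontrivial alignment makes $\tilde\Omega((d/k)^t)$ queries. For noninteger $\gamma$ and $2\le t\le s$, alignment $1-o(1)$ is achievable with $\tilde O((d/k)^t)$ queries at this sample size. For outliers, the last claim assumes $k\le d^{c(s)}$ for a constant $c(s)>0$.*

For example, when $s=4$ the exponent $t$ is as follows.

| Range of $\varepsilon$ | $(k^{-2},k^{-3/2})$ | $(k^{-3/2},k^{-1})$ | $(k^{-1},k^{-1/2})$ | $(k^{-1/2},1)$ |
|---|---|---|---|---|
| Label noise | 1 | 2 | 3 | 4 |
| Outliers | 2 | 2 | 4 | 4 |

The work has three parts.

1. We construct corruptions that make the label essentially independent of every $t-1$ coordinates.
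2. We turn this into a query lower bound with the correct dependence on both $d$ and $k$, and into a bound on the size of networks trained with noisy gradients.
3. We give algorithms for both corruption models. In particular, for $s\ge3$ and $k\le d^{c(s)}$, the critical outlier level for a budget of $d^2$ queries is $k^{1-s/2+o(1)}$.

### 1.2 Related Works

Robust learning of dense single-index models has been studied under label noise [WZDD24] and under corrupted covariates [DB26, DCB26]. For robust sparse estimation, polynomial-time algorithms appear in [BDLS17] and SQ sample lower bounds in [DKS17]. Work on running time has concentrated on the quadratic barrier, where [Pen24, IP26] give subquadratic algorithms. To our knowledge, a hierarchy of query exponents indexed by the corruption level is new.

The absence of low-order correlations is a classical source of SQ hardness [Kea98]. It is characterized in [JMS24] for a fixed function of boundedly many coordinates. For dense single-index models, [JKMS25] show that discarding the norm of the input increases the query complexity. In our setting $k$ grows, and the clean model has correlations of order one, so the task is to find the cost of erasing them.

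Erasing correlations by mixing is an idea from the study of limited independence [AGM03, OZ18]. That literature also contains a related difference between odd and even orders [PYY11]. Other borrowed tools are credited where they are used.

## 2 Problem Setup

Let $h_a$ be the orthonormal Hermite polynomials and $h_\alpha(z)=\prod_i h_{\alpha_i}(z_i)$. We call $|\alpha|=\sum_i\alpha_i$ the *degree* of $\alpha$ and $|\operatorname{supp}\alpha|$ its *order*.

Fix $\iota>0$ and assume $d^\iota\le k\le d^{1/2-\iota}$, with $d$ large. Write $\ell=\log d$. The symbol $\Lambda$ denotes a constant power of $\ell$ that may change between occurrences. Constants may depend on the link, $\gamma$ and $\iota$, while $C(s)$ depends only on $s$. A quantity is *negligible* if it is $d^{-\omega(1)}$. We ignore rounding.

**Sparse single-index model.** Under $P_\theta$, we have $z\sim\mathcal N(0,I_d)$, and $y$ is drawn from a fixed link distribution given $x=\langle\theta,z\rangle$. Let $Q$ be the product of the marginals of $y$ and $z$. As in the lower bound of [CWLYW26], we assume that the likelihood ratio is square-integrable:
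$$
L_\theta=\frac{dP_\theta}{dQ}=1+\sum_{a\ge s}\zeta_a(y)h_a(\langle\theta,z\rangle),\qquad \zeta_a(y)=\mathbb E[h_a(x)\mid y],\qquad\sum_a\|\zeta_a\|_2^2<\infty.
$$
Here $\zeta_s\ne0$, and we take $s\ge2$. Norms of functions are taken under $Q$.

The prior $\pi_k$ draws a uniform support $S$ of size $k$ and a uniform unit vector $\theta$ on it. A $k$-sparse unit vector is *flat* if $\|\theta\|_\infty\le\ell/\sqrt k$. Under $\pi_k$, flatness fails with probability at most $2ke^{-\ell^2/2}$, which is negligible.

Our algorithms know $k,s,\gamma$ and a label transformation $T$ with
$$
|T|\le1,\qquad \mathbb E\,T(y)=0,\qquad\lambda:=\mathbb E[T(y)h_s(x)]>0.
$$
Centering and halving $\operatorname{sign}\zeta_s$ gives such a $T$. The lower bounds allow full knowledge of the link.

**Corruption.** A law $P'$ is an *outlier corruption* of $P_\theta$ if $\mathrm{TV}(P',P_\theta)\le\varepsilon$. It is a *label corruption* if its $z$-marginal is also standard Gaussian. Throughout, $\varepsilon=k^{(\gamma-s)/2}$ for a fixed $\gamma\in(0,s)$, and $t$ is given by (1).

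**Statistical queries.** Given $f$ with values in $[0,1]$ and mean $\mu$ under $P'$, the oracle $\mathrm{VSTAT}(P',n)$ returns $\mu$ up to error $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ [FGRVX17]. We call $n$ the sample size. An algorithm must succeed for every valid oracle. After rescaling, a query bounded by $\Lambda$ is answered to accuracy $\nu$ with $n=\tilde O(\nu^{-2})$.

## 3 Overview of Techniques

This section gives the intuition. The proofs are in the appendices.

**The price of erasing one order.** For flat $\theta$, the part of $L_\theta$ of order $i\le s$ has about $k^i$ leading coefficients, each of size $k^{-s/2}$. Its norm is about $k^{(i-s)/2}$, which is below $\varepsilon$ exactly when $i<\gamma$. A small change in the conditional law of the label can cancel these orders. The learner must then guess $t$ support coordinates at once, and a guess succeeds with probability $(k/d)^t$.

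**Outliers erase an odd order for free.** Consider a product density $\prod_{i\in S}(1+\rho\psi_i(z_i))$ with centered $\psi_i$ and $\rho\gg k^{-1/2}$. Its part of order $m$ is larger than its lower orders by a factor of about $\rho\sqrt k$. When $m$ is odd, replacing $\psi_i$ by $-\psi_i$ reverses the sign of this part. A positive mixture of such densities can therefore cancel order $m$ at roughly the price of order $m-1$.

**Even orders survive.** The signal of order $2j$ raises the mean of a squared polynomial of order $j$. Corruption can lower the mean of a nonnegative, light-tailed statistic by only $\tilde O(\varepsilon)$. Some correlation therefore remains, though the algorithm must find it among decoys.

## 4 Algorithm for Label Noise

Write $\mu_\alpha=\mathbb E_{P'}[T(y)h_\alpha(z)]$. All queries are truncated to $\|z\|_\infty\le\ell$ and have accuracy $k^{-s/2}/\ell^2$.

**Algorithm 1.**

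1. Form $R\subset[d]$ by keeping each coordinate independently with probability $\ell^4/k$.
2. Query $\mu_\alpha$ for all $\alpha$ of degree $s$ and order $t$ supported in $R$. Select the $\alpha$ with the largest absolute answer.
3. Lower any nonzero entry of $\alpha$ by one to obtain $\beta$. Query the vector $(\sqrt{\beta_i+1}\,\mu_{\beta+e_i})_{i\in[d]}$.
4. Keep its $k$ entries of largest magnitude and normalize to obtain $\hat\theta$.

**Theorem 2 (Label noise).** *Suppose that $\gamma$ is not an integer. For every flat $\theta$ and every label corruption, with probability $1-o(1)$, Algorithm 1 makes $\tilde O((d/k)^t)+d$ queries at sample size $\tilde O(k^s)$ and returns $\hat\theta$ with $|\langle\hat\theta,\theta\rangle|\ge1-o(1)$.*

For $t\ge2$, the term $d$ is absorbed. The queries come from a fixed family of polynomial size. By Hoeffding's inequality, the algorithm therefore also runs on $\tilde O(k^s)$ independent samples from $P'$.

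## 5 Algorithm for Outliers

Set
$$
\bar s=\max(s,t),\quad r=\lfloor s/2\rfloor,\quad r'=\lceil s/2\rceil,\quad w=1+T(y),\quad \nu=k^{-\bar s/2}/\ell^{s+4}.
$$
Let $\mathcal I$ contain the nonzero multi-indices of degree at most $s+1$ and order at most $t$. For the current region $\Omega\subset\mathbb R^d$, now write $\mu_\alpha=\mathbb E_{P'}[1_\Omega\,w\,h_\alpha]$. Queries have accuracy $\nu/4$.

For $B\subset[d]$, let $V_j(B)$ be the span of the $h_\alpha$ of degree $r$ or $r'$ and order at most $j$ that are supported in $B$.

**Algorithm 2.**

*Phase 1: remove decoys.* Start with $\Omega=\{\|z\|_\infty\le\ell\}$ and $M=k^{\bar s+1}$. In each round, query each $\mu_\alpha$, $\alpha\in\mathcal I$, independently with probability $k^{-\bar s-t}$. Stop if fewer than $M$ answers exceed $3\nu/4$ in magnitude. Otherwise take $M$ such answers, with signs $\sigma_\alpha$, and remove from $\Omega$ the set where $M^{-1}\sum\sigma_\alpha h_\alpha>\nu/8$.

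*Phase 2: find the support.* Start with $A=\emptyset$. To *test* $\alpha\in\mathcal I$, query $\mu_\alpha$ and add $\operatorname{supp}\alpha$ to $A$ if the absolute answer exceeds $2\nu$.

- (a) Test every index of order less than $t$.
- (b) Run through $\kappa=1,2,4,\dots$, up to the first power of two that is at least $k^{t/2}$. Keep each index of order $t$ independently with probability $\min(1,\ell^2\kappa^2/k^t)$. Split the kept indices into groups of size $\kappa^2$, the last possibly smaller. For each group, query $\kappa^{-1}\sum\sigma_\alpha1_\Omega wh_\alpha$, clipped at a polylogarithmic level, for $\ell^2$ independent choices of random signs. If an absolute answer exceeds $\ell\nu$, test every member of the group.
- (c) For each coordinate that enters $A$, including during this step, test every index whose support contains it.

*Phase 3: estimate.* Let $j_0=\max(t/2,r)$, and let $\Phi$ list the Hermite basis of $V_{j_0}(A)$. Use projected supergradient ascent to maximize
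$$
G(X)=\mathbb E_{P'}\big[1_\Omega\,w\min(\Phi^\top X\Phi,\ell^{3s})\big]
$$
over $X\succeq0$ with $\operatorname{tr}X=1$ and $\sum|X_{\alpha\beta}|\le Ck^{j_0}$. View the degree-$r$ part of the solution's top eigenvector as a symmetric tensor. Return the top left singular vector of its $|A|\times|A|^{r-1}$ flattening.

Phase 1 is a filter in the sense of [DKKLMS16]. The subsampling and pooling in Phase 2 follow the idea of [IW05]. The constraint set in Phase 3 is that of [dEJL07], and solving convex programs by statistical queries follows [FGV17].

**Theorem 3 (Outliers).** *Suppose that $\gamma$ is not an even integer. For every $k$-sparse unit $\theta$ and every outlier corruption, with probability $1-o(1)$, Algorithm 2 makes*
$$
\tilde O((d/k)^t)+d^{t-1}k^{C(s)}
$$
*queries at sample size $\tilde O(k^{\bar s})$ and returns $\hat\theta$ with $|\langle\hat\theta,\theta\rangle|\ge1-o(1)$.*

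The second term is absorbed when $k\le d^{c(s)}$. We have $\bar s=s$ unless $s$ is odd and $\gamma>s-1$.

## 6 Statistical Query Lower Bound

**Theorem 4 (Lower bound).** *In either corruption model, there are corruptions of the form $P'_\theta=(1-\varepsilon)P_\theta+\varepsilon N_\theta$ and a polylogarithmic factor $\Lambda$ with the following property. Suppose that a randomized algorithm makes $q$ queries to $\mathrm{VSTAT}(P'_\theta,n)$. Suppose also that, with probability at least $1/2$ over its randomness and $\theta\sim\pi_k$, it returns a unit vector with $|\langle\hat\theta,\theta\rangle|\ge10/\sqrt d$. Then*

*(a) $qn\ge k^s(d/k)^t/\Lambda$ whenever $k^s\le n\le dk^{s-2}/\Lambda$;*

*(b) $qn\ge k^s(d/k^2)^t/\Lambda$ for every $n$.*

Part (a) matches Theorems 2 and 3 in the ranges stated in Theorem 1. Part (b) limits the benefit of a much larger sample, and it extends to random gradient noise.

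**Corollary 5 (Network size).** *Consider any network with $W$ trainable parameters, trained for $\tau$ steps from an initialization independent of $\theta$. At each step, the learner observes the $P'_\theta$-mean of a per-sample gradient whose coordinates are clipped to $[-1,1]$, plus independent $\mathcal N(0,I_W/n)$ noise. To succeed as in Theorem 4, it needs*
$$
W\tau n\ge k^s(d/k^2)^t/\Lambda .
$$

**Remark (The limit of a $d^2$ budget).** The sparse algorithm of [CWLYW26] uses $2d^2$ aggregated gradient coordinates. For $s\ge3$ and $\gamma>2$, outliers give $t\ge4$, so $(d/k)^t\ge d^{2+4\iota}$. Model those coordinates as statistical queries at sample size $\tilde O(k^s)$. Then no choice of loss, activation or weight perturbation tolerates $\varepsilon=k^{1-s/2+c}$, for any fixed $c>0$. For $k\le d^{c(s)}$, Theorem 3 tolerates $\varepsilon=k^{1-s/2-c}$ within the same budget.

## 7 Conclusions and Future Directions

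In an exact sparse single-index model, the generative exponent controls the sample size but not the power of $d$ in the search for the support. Under corruption, that power climbs in steps to $s$ for label noise and to $2\lceil s/2\rceil$ for outliers.

Some cases remain open. We do not determine the complexity at the breakpoints, or the exact dependence on $k$ for outliers when $k$ is close to $\sqrt d$. The bounds also differ by a factor $\tilde O(k)$ when $t=1$ or $t=s+1$.

Our lower bounds count queries. Fast matrix multiplication beats the analogous bound for sparse parities [Val15], and it may give similar savings here. A reduction from noisy sparse parity would be valuable evidence of hardness beyond the SQ model.

## A Notation and Preliminaries

For $f=\sum_\alpha f_\alpha(y)h_\alpha(z)\in L^2(Q)$, let $f_I$ collect the terms with $\operatorname{supp}\alpha=I$. These components are orthogonal. Write $\Pi_if=\sum_{|I|=i}f_I$, and define $\Pi_{\le m}$ and $\Pi_{>m}$ accordingly. Note that $\Pi_0f=\mathbb E_Q[f\mid y]$.

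We use the addition formula, valid for unit $\theta$:
$$
h_a(\langle\theta,z\rangle)=\sum_{|\alpha|=a}\sqrt{a!/\alpha!}\;\theta^\alpha h_\alpha(z).\tag{2}
$$
Its squared coefficients are the probabilities of the count vectors of $a$ independent draws from the distribution $(\theta_i^2)_i$.

We also use Gaussian hypercontractivity [OD14]. A polynomial $g$ of degree at most $a$ satisfies
$$
\|g\|_p\le(p-1)^{a/2}\|g\|_2\qquad(p\ge2).\tag{3}
$$

## B Proof of Theorem 2

Truncating the queries has a negligible effect because $z$ is Gaussian. By (2), the clean coefficients of degree $s$ are $\mu^\circ_\alpha=\lambda\sqrt{s!/\alpha!}\,\theta^\alpha$. Let $\xi=\mu-\mu^\circ$.

Couple the two laws so that they share $z$ and their labels differ with probability at most $\varepsilon$. For any polynomial $g$ of degree $s$ and unit norm, Hölder's inequality and (3) with $p=\ell$ give
$$
|\mathbb E[(T(y')-T(y))g(z)]|\le2\varepsilon^{1-1/\ell}\ell^{s/2}.
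$$
Hence $\|\xi\|_2^2\le\Lambda k^{\gamma-s}$.

**The random set avoids large errors.** Put $\delta=(t-\gamma)/2>0$. We define two kinds of *bad* indices.

- An index $\alpha$ of degree $s$ and order $t$ is bad if $\xi_\alpha^2>k^{-s-\delta}$. There are at most $\Lambda k^{t-\delta}$ of these.
- An index $\beta$ of degree $s-1$ and order at least $t-1$ is bad if $\sum_i\xi_{\beta+e_i}^2>k^{1-s-\delta}$. Each $\xi_\alpha$ occurs in at most $s$ such sums, so there are at most $\Lambda k^{t-1-\delta}$ of these.

An index of order $i$ is supported in $R$ with probability $(\ell^4/k)^i$. With probability $1-\Lambda k^{-\delta}$, no bad index is supported in $R$.

By flatness, at least $k/(2\ell^2)$ coordinates satisfy $\theta_i^2\ge1/(2k)$. With probability $1-o(1)$, the set $R$ contains $t$ of them and has size at most $2\ell^4d/k$. The size bound gives the query count.

**Recovery.** On these events, every answer in Step 2 is within $o(k^{-s/2})$ of its clean value. Since $t\le s$, some clean value has magnitude at least $\lambda(2k)^{-s/2}$. The selected index thus has $|\theta^\alpha|\ge ck^{-s/2}$. Flatness then gives $|\theta^\beta|\ge ck^{-(s-1)/2}/\ell$.

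The index $\beta$ is supported in $R$ and has order at least $t-1$, so it is not bad. The vector obtained in Step 3 equals $b\theta+\xi'+\xi''$, where
$$
b=\lambda\sqrt{s!/\beta!}\,\theta^\beta,\qquad\|\xi'\|_2\le Ck^{-(s-1+\delta)/2},\qquad\|\xi''\|_\infty\le Ck^{-s/2}/\ell^2.
$$
Restrict this vector to the union of $S$ and the $k$ selected coordinates. Its top-$k$ truncation is at least as close to this restriction as $b\theta$ is. The truncation is therefore within $2(\|\xi'\|_2+\sqrt{2k}\|\xi''\|_\infty)=o(|b|)$ of $b\theta$. ∎

## C Proof of Theorem 3

### C.1 Properties of squared polynomials

**Lemma 6.** *Let $1\le j\le r'$ and $\theta_B\ne0$. On $V_j(B)$, the quadratic form $\mathcal B(g)=\mathbb E_{P_\theta}[Tg^2]$ has exactly one positive eigenvalue $\Delta$, and*
$$
\Delta\ge c\|\theta_B\|_2^s\,k^{-(s-2j)_+/2}.
$$
*Its unit eigenvector $u$ lies in $V_j(B\cap S)$. The degree-$r$ part of $u$ has norm at least $c$ and is parallel to the projection of $h_r(\langle\theta,z\rangle)$ onto $V_j(B)$.*

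*Proof.* Let $v,v'$ be the projections of $h_r(\langle\theta,z\rangle)$ and $h_{r'}(\langle\theta,z\rangle)$ onto $V_j(B)$. Rotate so that $x=\langle\theta,z\rangle$ is a coordinate, and write $g=\sum_\beta g_\beta(x)h_\beta(z^\perp)$. Then $\mathcal B(g)=\sum_\beta\mathbb E[Tg_\beta(x)^2]$.

For $\beta\ne0$, the degree of $g_\beta^2$ is at most $2r'-2<s$, so these terms vanish. The remaining term gives
$$
\mathcal B(g)=b\langle g,v\rangle\langle g,v'\rangle+b'\langle g,v'\rangle^2
$$
for constants $b>0$ and $b'$. For even $s$, we have $v=v'$ and take $b'=0$.

By (2), $\|v\|^2$ is the probability that $r$ draws from $(\theta_i^2)_i$ all lie in $B$ and take at most $j$ values. The same holds for $v'$ with $r'$ draws, so $\|v'\|\le\|v\|$.

For $a>j$ draws from any distribution on $k$ points, the first $a-j+1$ coincide with probability at least $k^{-(a-j)}$, by Jensen's inequality. Therefore
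$$
\|v\|\|v'\|\ge\|\theta_B\|_2^s\,k^{-(s-2j)_+/2}.
$$
This settles the even case. For odd $s$, the vectors $v,v'$ are orthogonal. In the basis obtained by normalizing them, $\mathcal B$ has matrix
$$
\|v\|\|v'\|\begin{pmatrix}0&b/2\\b/2&b'\omega\end{pmatrix},\qquad\omega=\|v'\|/\|v\|\in[0,1].
$$
The determinant is negative, and no eigenvector has first coordinate zero. Compactness in $\omega$ gives the stated bounds. ∎

**Lemma 7.** *Suppose that $\Omega^c$ has negligible Gaussian measure. Let $\varphi$ be a sum of squares of polynomials of degree at most $r'$, with Gaussian mean one. Then*
$$
\big|\mathbb E_{P'}[1_\Omega w\min(\varphi,\ell^{3s})]-\mathbb E_{P_\theta}[w\varphi]\big|\le3\ell^{3s}\varepsilon.
$$

*Proof.* The clipped function lies in $[0,2\ell^{3s}]$, so changing the law costs at most $2\ell^{3s}\varepsilon$. By (3) and the triangle inequality, $\|\varphi\|_p\le(2p)^{r'}$. Taking $p=\ell^2$ shows that $\mathbb E(\varphi-\ell^{3s})_+$ is negligible. Removing $1_\Omega$ also has a negligible effect. ∎

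Since $\gamma<\min(s,t)$, the level $\varepsilon$ is smaller than $k^{(t-\bar s)/2}$ by a power of $k$. We use this in Phases 2 and 3.

### C.2 Analysis of the three phases

Call $\alpha$ *visible* if $|\mu_\alpha|>\nu$ and *heavy* if $|\mu_\alpha|>\ell^2\nu$. A test always accepts a heavy index and accepts only visible ones.

**Phase 1.** In a round that does not stop, $g=M^{-1}\sum\sigma_\alpha h_\alpha$ satisfies $\mathbb E_{P'}[1_\Omega wg]\ge\nu/2$. The set $\{g\le\nu/8\}$ contributes at most $\nu/4$, and $|wg|\le\Lambda$ on $\Omega$. The round therefore removes $P'$-mass at least $\nu/\Lambda$. There are at most $k^{\bar s}$ rounds, with $O((d/k)^t)$ queries in expectation.

We have $\|g\|_2=M^{-1/2}\le\Lambda\nu/\sqrt k$. By (3), each removed set has negligible Gaussian measure. So does the final $\Omega^c$.

If at least $2Mk^{\bar s+t}$ indices are visible, a round stops with probability at most $e^{-M/4}$, by the Chernoff bound. Except with negligible probability, at most $k^{C(s)}$ indices are visible at termination. We now condition on such an $\Omega$.

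**Phase 2: cost.** We have $|A|\le k^{C(s)}$, so steps (a) and (c) use at most $d^{t-1}k^{C(s)}$ queries. Step (b) uses $\tilde O((d/k)^t)$ pooled queries in expectation.

Clip each pooled query at $\ell$ times a uniform polylogarithmic bound on $|1_\Omega wh_\alpha|$. At each fixed $(y,z)$, Hoeffding's inequality shows that clipping occurs with negligible probability over the signs. By Fubini's theorem and Markov's inequality, all pooled means change negligibly, except with negligible probability.

If a group has no visible member, its pooled mean exceeds $\ell\nu/2$ in magnitude with probability at most $2e^{-\ell^2/8}$. Hence, except with negligible probability, only groups with a visible member are opened. Testing their members costs $k^{C(s)}$ queries.

**Phase 2: large sets are hit.** Fix a set $H$ of heavy indices of order $t$ with
$$
\sum_{\alpha\in H}\mu_\alpha^2\ge\ell^5k^t\nu^2.\tag{4}
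$$
We claim that some member of $H$ is tested, except with negligible probability.

Assign to $\alpha$ the largest scale $\kappa_\alpha$ with $|\mu_\alpha|\ge\kappa_\alpha\ell^2\nu$. An index assigned the top scale is surely kept at that scale. If there is no such index, then $|\mu_\alpha|<2\kappa_\alpha\ell^2\nu$ throughout $H$, so $\sum_H\kappa_\alpha^2\ge\ell k^t/4$. Some index is then kept at its own scale with probability at least $1-e^{-\ell^3/4}$.

Whatever the other signs in its group are, one of its two signs makes the pooled mean at least $\ell^2\nu$ in magnitude. The $\ell^2$ repetitions prove the claim.

**Phase 2: the support is found.** Join two coordinates if they lie in the support of a common heavy index. By step (c), $A$ is a union of connected components of this graph. For a component $K$, let $H_K$ be the set of heavy indices of order $t$ supported in $K$. By the claim and a union bound, every $K$ for which $H_K$ satisfies (4) is contained in $A$.

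Let $B=S\setminus A$, and suppose that $\|\theta_B\|_2\ge1/\ell$. Take $u$ from Lemma 6 with $j=t/2$, and expand
$$
u^2=1+\sum_{\alpha\in\mathcal I}c_\alpha h_\alpha.
$$
At most $Ck^t$ coefficients are nonzero, and their indices are supported in $B$. By (3), $\sum c_\alpha^2\le C$.

Removing the clipping only increases the first expectation in Lemma 7. Also $\mathbb E_{P'}[1_\Omega w]\le1+2\varepsilon$. Therefore
$$
\sum_\alpha c_\alpha\mu_\alpha\ge\Delta-\Lambda\varepsilon\ge k^{(t-\bar s)/2}/\ell^{s+1}=\ell^3k^{t/2}\nu.\tag{5}
$$

Indices that are not heavy contribute at most $C\ell^2k^{t/2}\nu$. By step (a), every heavy index supported in $B$ has order $t$. It therefore belongs to some $H_K$ that violates (4).

A term of order $t=2j$ in $u^2$ can arise only from two terms of $u$ whose supports partition its own. Let $u^K$ collect the terms of $u$ supported in $K$. For $\alpha\in H_K$, the number $c_\alpha$ is then also the coefficient of $h_\alpha$ in $(u^K)^2$. By (3),
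$$
\sum_K\Big(\sum_{\alpha\in H_K}c_\alpha^2\Big)^{1/2}\le C\sum_K\|u^K\|_2^2\le C.
$$
By Cauchy–Schwarz within each component, heavy indices contribute at most $C\ell^{5/2}k^{t/2}\nu$. This contradicts (5). Hence $\|\theta_{A^c}\|_2<1/\ell$.

**Phase 3.** Apply Lemma 6 to $V_{j_0}(A)$. It gives $\Delta\ge ck^{j_0-\bar s/2}$. The eigenvector $u$ has at most $Ck^{j_0}$ nonzero coefficients, so $uu^\top$ is feasible.

The function $G$ is concave, with supergradient
$$
\mathbb E_{P'}\big[1_\Omega w\,1\{\Phi^\top X\Phi<\ell^{3s}\}\,\Phi\Phi^\top\big].
$$
Each of its $k^{C(s)}$ entries is a query bounded by $\Lambda$. The query errors change its inner product with any difference of feasible points by $O(k^{j_0}\nu)$. The usual regret bound for projected gradient steps shows that, after $k^{C(s)}$ steps, the average iterate $\hat X$ is optimal up to $O(k^{j_0}\nu)=o(\Delta)$.

By Lemma 7, $G(X)=1+\langle\mathcal B,X\rangle+o(\Delta)$ uniformly over feasible $X$. Since $\mathcal B\preceq\Delta uu^\top$, we obtain $u^\top\hat Xu\ge1-o(1)$. The top eigenvector of $\hat X$ is thus $\pm u+o(1)$.

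Because $j_0\ge r$, the degree-$r$ part of $u$ corresponds to a multiple of $\theta_A^{\otimes r}$ under the isometry between Hermite polynomials and symmetric tensors. Its norm is at least $c$. The output is therefore $\pm\theta_A/\|\theta_A\|_2+o(1)=\pm\theta+o(1)$.

Markov's inequality turns the expected query counts into bounds that hold with probability $1-o(1)$, at the cost of a factor $\ell$. Every query is bounded by $\Lambda$, so $n=\tilde O(\nu^{-2})=\tilde O(k^{\bar s})$ suffices. ∎

## D Proof of the Lower Bound

### D.1 Construction of the corruption

**Proposition 8.** *In either corruption model, for every flat $\theta$ there are a corruption $P'_\theta=(1-\varepsilon)P_\theta+\varepsilon N_\theta$ and a function $D\in L^2(Q)$ of $(y,z_S)$ such that, uniformly in $\theta$:*

1. *$\|dP'_\theta/dQ-1-D\|_1$ is negligible;*
2. *$D_I=0$ for $|I|<t$;*
3. *$\|D_I\|_2\le\Lambda|I|^{s/2}k^{-s/2}$ for all $I$.*

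*Proof.* Write $m=t-1$, $L=L_\theta$ and $H_a=h_a(\langle\theta,z\rangle)$. By (2), $\|(H_a)_I\|_2\le\|\theta_I\|_2^a$. Flatness therefore gives, for nonempty $I$,
$$
\|L_I\|_2\le C(|I|\ell^2/k)^{s/2},\qquad\|\Pi_iH_a\|_2^2\le k^i(i\ell^2/k)^a.\tag{6}
$$

**Step 1: cancel the top order.** For label noise, we have $m<\gamma$ and set $F=0$.

For outliers, $m$ is odd and $0<\gamma-m+1\le2$. For $i\in S$ and a real parameter $\omega$, define
$$
\psi_i(\omega)=\sum_{a=1}^s(\omega\sqrt k\,\theta_i)^a\,\frac{h_a(z_i)}{\sqrt{a!}}.
$$
For fixed $\omega$, these variables are independent and centered, and each fixed moment is at most $\Lambda$.

Let $\mathsf e_m$ be the elementary symmetric polynomial of degree $m$. By (2), $\Pi_mH_s$ is $\sqrt{s!}\,k^{-s/2}$ times the coefficient of $\omega^s$ in $\mathsf e_m(\psi(\omega))$. This polynomial has degree at most $ms$ in $\omega$. Lagrange interpolation gives constants $c_\omega$, depending only on $m$ and $s$, with
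$$
\Pi_mH_s=k^{-s/2}\sum_{\omega=0}^{ms}c_\omega\,\mathsf e_m(\psi(\omega)).
$$
Put $\delta=(\gamma-m+1)/8$, $\rho=k^{-\delta}$ and $\sigma_\omega(y)=-\operatorname{sign}(c_\omega\zeta_s(y))$. Define
$$
F=k^{-s/2}\rho^{-m}\sum_{\omega=0}^{ms}|c_\omega\zeta_s(y)|\prod_{i\in S}\big(1+\rho\,\sigma_\omega(y)\psi_i(\omega)\big).
$$
Since $m$ is odd,
$$
\Pi_mF=-\zeta_s\,\Pi_mH_s.\tag{7}
$$

Jensen's inequality gives $\|\zeta_a\|_p\le\|h_a\|_p$. For $0\le i<m$ and fixed $p$, (3) and $\rho\sqrt k\ge1$ then give
$$
\|\Pi_iF\|_p\le\Lambda k^{-s/2}\rho^{-m}(\rho\sqrt k)^i\le\Lambda k^{(m-1-s)/2}/\rho=\Lambda\varepsilon k^{-3\delta}.\tag{8}
$$
For $|I|>m$, independence and $\rho\|\psi_i(\omega)\|_2\le1$ give
$$
\|F_I\|_2\le\Lambda k^{-s/2}.\tag{9}
$$

The negative part of $F$ has negligible mean. Indeed, independent centered variables $X_i$ satisfy
$$
2\,\mathbb E\Big[\prod_i(1+X_i)\Big]_-=\prod_i\mathbb E|1+X_i|-1\le\prod_i\big(1+2\mathbb E|X_i|^p\big)-1.
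$$
Apply this conditionally on $y$, where $\mathbb E|X_i|^p\le(\Lambda k^{-\delta})^p$ for every fixed $p$.

**Step 2: cancel what remains.** In both models, set
$$
U=\Pi_{\le m}(L-1+F),\qquad\tilde N=1+\frac{1-\varepsilon}{\varepsilon}(F-U),\qquad D=(1-\varepsilon)\Pi_{>m}(L+F).
$$
Then $(1-\varepsilon)L+\varepsilon\tilde N=1+D$ and $\mathbb E_Q\tilde N=1$. For label noise we also have $\mathbb E_Q[\tilde N\mid z]=1$, because $F=0$ and each $\zeta_a$ is centered. Property 2 holds by definition. Property 3 follows from (6) and (9).

**Step 3: restore positivity.** Pointwise,
$$
\varepsilon\tilde N_-\le F_-+(|U|-\varepsilon)_+.
$$
Fix constants $J\ge s$ and $p\ge2$. Write $U=U'+U''$, where $U''=\sum_{a>J}\zeta_a\Pi_{\le m}H_a$. By (6),
$$
\|U''\|_2^2\le Ck^m(m\ell^2/k)^J.
$$

By (3) and (6), each term $\zeta_a\Pi_iH_a$ in $U'$ has $L^p$ norm at most $\Lambda k^{(i-a)/2}$. For label noise, $i-a\le m-s<\gamma-s$. For outliers, (7) cancels the term $(a,i)=(s,m)$, and all other terms have $i-a\le m-1-s<\gamma-s$.

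Together with (8), this gives $\|U'\|_p\le\Lambda\varepsilon k^{-c}$, with $c>0$ independent of $J$ and $p$. Hence
$$
\mathbb E(|U|-\varepsilon)_+\le\varepsilon(\Lambda k^{-c})^p+\|U''\|_2.
$$
Since $J$ and $p$ are arbitrary and $k\ge d^\iota$, the mean $\mathbb E\tilde N_-$ is negligible.

For outliers, let $N_\theta$ have $Q$-density $\tilde N_+/\mathbb E\tilde N_+$. For label noise, use $\tilde N_+/\mathbb E[\tilde N_+\mid z]$, which preserves the Gaussian marginal. In both cases, the density is within $2\mathbb E\tilde N_-$ of $\tilde N$ in $L^1(Q)$. This proves Property 1. ∎

For $\theta$ that is not flat, set $N_\theta=P_\theta$.

### D.2 A query rarely detects the support

Part (b) of the next lemma is a polynomial concentration bound in the style of [KV00]. It supplies the sharp dependence on $k$.

**Lemma 9.** *Fix $f$ with $\|f\|_2\le1$. For a uniform $k$-subset $S$, let*
$$
Z(f)=\sum_{I\subset S,\ |I|\ge t}|I|^{s/2}\|f_I\|_2.
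$$
*Then:*

*(a) $\mathbb EZ(f)^2\le C(k^2/d)^t$;*

*(b) $\Pr(Z(f)>\Lambda\eta)\le2\eta^{-2}(k/d)^t$ for all $k/\sqrt d\le\eta\le1$.*

*Proof.* Let $Z_i=\sum_{|I|=i}\|f_I\|_2\,1\{I\subset S\}$. We have $\Pr(I\subset S)\le(k/d)^{|I|}$, and $S$ has at most $k^i$ subsets of size $i$. Cauchy–Schwarz gives $\mathbb EZ_i^2\le(k^2/d)^i$. Summing the $L^2$ norms proves (a).

For (b), we split $Z(f)$ into three parts.

*High orders.* Since $k^2/d\le d^{-2\iota}$, there is a constant $J$ with $\mathbb E(\sum_{i>J}i^{s/2}Z_i)^2\le\frac12(k/d)^t$. This part exceeds $\eta$ with probability at most $\frac12\eta^{-2}(k/d)^t$.

*Large components.* At most $\eta^{-2}$ sets have $\|f_I\|_2>\eta$. The probability that one of size at least $t$ lies in $S$ is at most $\eta^{-2}(k/d)^t$.

*Small components.* Fix $t\le i\le J$, and let $Y_i$ be the part of $Z_i$ with $\|f_I\|_2\le\eta$. The sums below run over these sets. Put $p=\ell^2$. We claim that, for any $E\subset[d]$ with $|E|\le ip$,
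$$
\sum_I\|f_I\|_2\,(k/d)^{|I\setminus E|}\le(ip+1)^i\eta.\tag{10}
$$
Group the sets by $E'=I\cap E$, which takes at most $(ip+1)^i$ values. A group with $|E'|=i$ contributes at most $\eta$. Any other group has at most $d^{i-|E'|}$ members. By Cauchy–Schwarz, it contributes at most $(k/\sqrt d)^{i-|E'|}\le\eta$. This proves (10).

Now
$$
\mathbb EY_i^p\le\sum_{I_1,\dots,I_p}\|f_{I_1}\|_2\cdots\|f_{I_p}\|_2\,(k/d)^{|I_1\cup\dots\cup I_p|}.
$$
Sum over $I_p,I_{p-1},\dots,I_1$ in turn, applying (10) with $E$ equal to the union of the earlier sets. This gives $\|Y_i\|_p\le(ip+1)^i\eta$. By Markov's inequality, $Y_i\le\Lambda\eta$ except with probability $e^{-\ell^2}$.

A union bound over the three parts proves (b). ∎

### D.3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Run the algorithm with each query $f$ answered by $\mu_0=\mathbb E_Qf$. The queries and the output of this run are independent of $\theta$. Since $\mathbb E\theta\theta^\top=I/d$, the output succeeds with probability at most $1/100$. In particular, a successful algorithm has $q\ge1$. We may therefore assume $n\le d^{s+t}$, since otherwise both bounds are immediate.

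Consider the oracle for $P'_\theta$ that returns $\mu_0$ whenever this answer is valid, and the exact mean otherwise. Suppose that $\theta$ is flat and $\mu_0$ is invalid for $f$. Write $\mu=\mathbb E_{P'_\theta}f$ and $\Gamma=|\mu-\mu_0|$. Then $\Gamma>1/n$ and $n\Gamma^2>\mu(1-\mu)$, so
$$
\operatorname{Var}_Qf\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Gamma\le2n\Gamma^2.
$$
Property 1 of Proposition 8 gives $|\langle f,D\rangle|\ge\Gamma/2>0$. Since $\mathbb E_QD=0$, the variance of $f$ is positive. Let $\bar f=(f-\mu_0)/\sqrt{\operatorname{Var}_Qf}$. Properties 2 and 3 give
$$
(8n)^{-1/2}\le|\langle\bar f,D\rangle|\le\Lambda k^{-s/2}Z(\bar f).
$$
Thus an invalid answer requires $Z(\bar f)\ge\sqrt{k^s/n}/\Lambda$.

For a fixed query, Lemma 9(a) bounds the probability of this event by $\Lambda nk^{-s}(k^2/d)^t$. If $k^s\le n\le dk^{s-2}/\Lambda$ for a large enough $\Lambda$, we may instead apply Lemma 9(b) with $\eta$ equal to $\sqrt{k^s/n}$ divided by a polylogarithmic factor. This gives the bound $\Lambda nk^{-s}(k/d)^t$.

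The two runs agree unless one of the $q$ answers is invalid. The success probability is therefore at most $1/100+o(1)$ plus $q$ times the applicable bound. Requiring success probability $1/2$ proves both claims. ∎

*Proof of Corollary 5.* We compare with training under $Q$, as in [AS20]. By Proposition 8 and Lemma 9(a), every fixed $f$ with $|f|\le1$ satisfies
$$
\mathbb E_\theta\big(\mathbb E_{P'_\theta}f-\mathbb E_Qf\big)^2\le\Lambda k^{-s}(k^2/d)^t.
$$
By the chain rule, the relative entropy of the transcript under $Q$ with respect to the transcript under $P'_\theta$ is $n/2$ times the sum of $W\tau$ such squared differences. They are averaged along the run under $Q$, which is independent of $\theta$.

The mean relative entropy is thus at most $\Lambda W\tau nk^{-s}(k^2/d)^t$. The run under $Q$ succeeds with probability at most $1/100$. By Pinsker's and Jensen's inequalities, success probability $1/2$ forces the mean relative entropy to be at least a positive constant. ∎
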